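# BatchRank Revisited: A Difference-of-Squares Proof of the Factor-Two Solution Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch mode active learning chooses several unlabeled samples at once for annotation. The BatchRank algorithm of Chakraborty *et al.* makes this choice through a linear relaxation of an integer quadratic program. Their main theorem states that the relaxation loses at most a factor of two in an associated minimization objective. The existing arguments for such a bound count pairs of samples according to how many of their members are selected. In this paper, we replace the counting by one identity: the objective is a difference of two squares. Once it is factored, the theorem follows in one line from $1\le 1+m_i\le 2$. The same line covers fractional optimal solutions of the relaxation, which the counting arguments leave out.

**Categories and Subject Descriptors:** G.1.6 [**Numerical Analysis**]: Optimization

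**General Terms:** Algorithms, Theory

**Keywords:** Batch Selection, Linear Relaxation, Approximation Bounds

## 1. INTRODUCTION

When labels are expensive, a learner should request them for samples that are informative and unlike one another. Chakraborty *et al.* [1] encode both criteria in a symmetric non-negative matrix $D$ and seek a batch whose indicator vector $m$ maximizes $m^TDm$. Their BatchRank algorithm starts from the solution of a linear relaxation. Their main result [1, Theorem 1] is that the weight of $D$ missed by this solution is at most twice the weight missed by the best batch.

In this paper, we prove that theorem from the definitions by factoring the missed weight. The proof needs no auxiliary lemma, no distinction of cases and no integrality assumption. The separate semidefinite relaxation in the appendix of [1] is outside our scope.

## 2. RELATED WORK

We first recall the original proof, and then the shortest earlier argument known to us, which comes from graph algorithms.

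**Batch Mode Active Learning:** Chakraborty *et al.* [1] show that their relaxation has a binary optimum $\widehat m$. They divide the entries of $D$ into three classes according to the value of $\widehat m_i+\widehat m_j$, and combine two inequalities between the class totals.

**Minimum $k$-Vertex Cover:** This problem asks for a prescribed number of vertices touching as few edges as possible. Goldschmidt and Hochbaum [4] gave approximation algorithms for its budgeted counterpart. Gandhi and Kortsarz [2, Lemmas 1.1 and 3.1] (see also [3]) showed that, in a simple graph, the set $Z$ of vertices of lowest degree is within a factor of two of an optimal set $Z^*$. If $t(Z)$ counts the edges touching $Z$ and $\deg(Z)$ is its total degree, their argument is

$$t(Z)\le \deg(Z)\le \deg(Z^*)\le 2t(Z^*). \tag{1}$$

The outer inequalities hold because the total degree of a set counts its boundary edges once and its internal edges twice. Manurangsi [5] notes that the guarantee extends to weighted graphs. Applied to the unselected samples, this argument yields the BatchRank bound for binary solutions (see Section 4.1).

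The plan in (1), which is to compare two solutions through a linear quantity, is due to this earlier work, and we keep it. Our contribution is to obtain both outer comparisons from the elementary factorization of a difference of squares. We have not seen that identity used for this bound.

## 3. PROPOSED PROOF

### 3.1 Problem Set-up

Let $D=(d_{ij})$ be a symmetric $n\times n$ matrix with non-negative entries, let $k\in\{0,\dots,n\}$ be the batch size, and let $e$ be the all-ones vector. The batch selection problem [1, Equation (10)] is

$$\max_m\ m^TDm \qquad \text{s.t.}\quad m\in\{0,1\}^n,\quad e^Tm=k. \tag{2}$$

The quality of a vector $m$ is measured by

$$f(m)=\|D\|_1-m^TDm,\qquad\text{where}\quad \|D\|_1=\sum_{i,j}d_{ij}=e^TDe.$$

### 3.2 The Convex Relaxation

The relaxation [1, Equation (14)] has the objective $\frac12\sum_{i,j}d_{ij}(m_i+m_j)$, which equals $m^TDe$ by symmetry. It therefore reads

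$$\max_m\ m^TDe \qquad \text{s.t.}\quad m\in[0,1]^n,\quad e^Tm=k. \tag{3}$$

### 3.3 The Solution Bound

THEOREM 1. *For every optimal solution $m^*$ of (2) and every optimal solution $\widehat m$ of (3),*

$$f(\widehat m)\le 2f(m^*).$$

PROOF. Since $D$ is symmetric, $f(m)=e^TDe-m^TDm=(e-m)^TD(e+m)$. For $m\in[0,1]^n$, the row vector $(e-m)^TD$ is non-negative and $e\le e+m\le 2e$ entrywise. This gives the outer inequalities in

$$f(\widehat m)\ \le\ 2(e-\widehat m)^TDe\ \le\ 2(e-m^*)^TDe\ \le\ 2f(m^*). \tag{4}$$

The middle one holds because $\widehat m$ is optimal and $m^*$ is feasible in (3). □

## 4. COMPARISON AND EXAMPLES

The proof is complete and does not depend on this section.

### 4.1 Competing Proofs

Relative to [1], the proof removes the integrality of $\widehat m$, the three classes of entries and the elimination of the mixed class.

To derive the theorem from the degree argument (1), one takes the following steps.

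1. Build a graph with an edge of weight $2d_{ij}$ for each $i<j$ and a loop of weight $d_{ii}$ at each $i$. Count loops twice in the degrees, so that vertex $i$ has degree $2(De)_i$.
2. For binary $m$, pass to the complement $Z=\{i:m_i=0\}$ and identify $f(m)$ with the weight $t(Z)$ of the edges touching $Z$.
3. Separate boundary edges from internal edges and loops to obtain $t(Z)\le\deg(Z)\le2t(Z)$.
4. Apply the optimality of $\widehat m$.

The factorization replaces the first three steps. For binary vectors, the four quantities in (4) equal those in the weighted form of (1), so the saving lies in how the inequalities are established. For the graph problem alone, whose proof is already very short, that saving is small. For Theorem 1, the steps above also leave the fractional optima of (3) untreated, whereas (4) includes them.

### 4.2 Solution Quality Examples

**Fractional optima:** Take $D=I$, $n\ge2$ and $k=n-1$. Every feasible point of (3) has objective value $k$ and is therefore optimal. Every binary feasible point has $f=1$, while $\widehat m=(1-\frac1n)e$ has

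$$f(\widehat m)=n-\frac{(n-1)^2}{n}=2-\frac1n.$$

A fractional optimum can thus be worse than every batch. In particular, one cannot bound $f(\widehat m)$ by its value at a binary optimum of (3).

**Tightness:** Take $n=4$ and $k=2$, with $d_{12}=d_{21}=d_{34}=d_{43}=1$ and all other entries zero. Since $De=e$, the vector $\widehat m=(1,0,1,0)^T$ is optimal in (3), and $f(\widehat m)=4$. The vector $m^*=(1,1,0,0)^T$ is optimal in (2), and $f(m^*)=2$. Hence the constant in Theorem 1 cannot be lowered, even for binary $\widehat m$.

## 5. CONCLUSION AND FUTURE WORK

In this paper, we derived the BatchRank bound from the identity $f(m)=(e-m)^TD(e+m)$. The factor of two is the ratio between the largest and smallest possible entries of $e+m$. The proof never uses the form of the constraint $e^Tm=k$. Over any subset of $[0,1]^n$, a maximizer of $m^TDe$ therefore minimizes $f$ to within a factor of two. Selection under annotation budgets or quotas on the label hierarchy inherits this guarantee, and its empirical value remains to be studied.
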